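# A Short Proof of the Central Limit Theorem for Two-Timescale Stochastic Approximation with Markovian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-timescale stochastic approximation (TTSA) solves a pair of coupled equations by running two noisy recursions at different speeds. Hu, Doshi and Eun (2024) gave a central limit theorem (CLT) for nonlinear TTSA driven by a controlled Markov chain. We give a short, self-contained proof of it. One change of variables makes the error dynamics triangular, and two applications of an elementary comparison lemma reduce the iterates to two linear recursions. The original proof uses two regularity estimates that do not follow from its listed assumptions, and we show by examples that the theorem is false if either is omitted. We prove the full conclusion under weaker forms of both.

## 1 INTRODUCTION

The purpose of two-timescale stochastic approximation (Borkar, 1997) is to solve
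$$\bar h_1(x^*,y^*)=0,\qquad \bar h_2(x^*,y^*)=0,$$
where $\bar h_i(x,y)$ is the stationary mean of an observable quantity $h_i(x,y,\xi)$. The algorithm is
$$x_{n+1}=x_n+\beta_{n+1}h_1(x_n,y_n,\xi_{n+1}),\qquad y_{n+1}=y_n+\gamma_{n+1}h_2(x_n,y_n,\xi_{n+1}).\tag{1}$$
Here $\beta_n=o(\gamma_n)$, so $x_n\in\mathbb R^{d_1}$ is the slow iterate and $y_n\in\mathbb R^{d_2}$ the fast one. In reinforcement learning and in optimization by random walks, $\{\xi_n\}$ is a Markov chain, and its transition probabilities may depend on the iterates.

For this setting, Theorem 2.2 of Hu et al. (2024) asserts that $\beta_n^{-1/2}(x_n-x^*)$ and $\gamma_n^{-1/2}(y_n-y^*)$ converge jointly to independent Gaussian vectors. The difficulty is that the fast error enters the slow recursion, and its size $\sqrt{\gamma_n}$ is much larger than the accuracy $\sqrt{\beta_n}$ to be proved. Table 1 shows how existing proofs handle this coupling.

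**Table 1: Proofs of CLTs for TTSA.**

| Work | Noise | Nonlinear | Treatment of the coupling |
|---|---|---|---|
| Konda and Tsitsiklis (2004) | independent | no | Recursively defined linear transformation |
| Mokkadem and Pelletier (2006) | martingale difference | yes | Four remainder sequences, two nested inductions |
| Hu et al. (2024) | controlled Markov | yes | The same, with the remainders split further |
| Han et al. (2026b) | martingale difference | yes | Auxiliary sequence, with moment rates taken as input |
| This paper | controlled Markov | yes | Two remainder sequences, one lemma applied twice |

### 1.1 Related Works

**TTSA with Martingale Difference Noise:** Mokkadem and Pelletier (2006) extended the linear CLT of Konda and Tsitsiklis (2004) to drifts with a quadratic Taylor remainder. They improve almost sure bounds in rounds, gaining a factor $\beta_n/\gamma_n$ each time, so the number of rounds grows as the timescales approach each other. Han et al. (2026b) prove functional CLTs through tightness and a martingale problem. They start from second- and fourth-moment rates, which Han et al. (2026a) establish under strong monotonicity.

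**TTSA with Markovian Noise:** Hu et al. (2024) combine the scheme of Mokkadem and Pelletier, several of whose estimates they import, with the Poisson equation method (Benveniste et al., 1990; Fort, 2015). Butyrin et al. (2025) give quantitative Gaussian approximations in the linear case. The revised version of Wang and Zhang (2026, Section 5.1) gives a finite-state Markovian CLT that assumes almost sure convergence and only local regularity. We have not examined its proof, and so leave it out of Table 1.

**The Role of Smoothness:** Han et al. (2026a) and Sarkar and Aggarwal (2026) show that insufficient smoothness can slow the mean square convergence of the slow iterate. Our first counterexample adapts Theorem 3.4 of the latter paper to finite noise and to convergence in distribution.

### 1.2 Our Contributions

We prove the CLT from three elementary lemmas. The proof needs no induction on rates, no iterated logarithm bound, no moment estimate for the nonlinear iterates and no stopping time. It cites no result on stochastic approximation and no martingale CLT. It gives the whole conclusion of Hu et al.: the joint limit, for controlled chains, for all their step sizes, conditionally on the root that is reached.

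We also identify the regularity that the statement needs. Under its listed assumptions alone it is false (Proposition 3.1). We therefore state, in weakened form, the two estimates on which its original proof relies.

Most of the individual devices are known.

- Subtracting a small multiple of the fast variable from the slow one is classical in singular perturbation theory (Kokotović et al., 1986). It is the idea behind the auxiliary sequence of Han et al. (2026b).
- The comparison with two linear recursions follows Mokkadem and Pelletier (2006).
- Using the Poisson equation for both the noise and its conditional covariance follows Fort (2015) and Hu et al. (2024). Absorbing a small correction into the iterate is the perturbed state method of Kushner and Yin (2003).
- Taking the maximum of two Lyapunov functions comes from small-gain arguments (Jiang et al., 1996).
- Dividing by conditional characteristic functions is a standard route to martingale CLTs (Jacod and Shiryaev, 2003, Chapter VIII).

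The simplification comes from making the change of variables *before* any rate is known. The resulting system is triangular up to relatively small errors, and one deterministic lemma then yields the rates directly.

**Notations.** We write $z=(x,y)$, $h=(h_1,h_2)$ and $\mathcal F_n=\sigma(z_0,\xi_0,\dots,\xi_n)$. Superscripts $x,y$ select blocks of vectors and matrices, and $\|\cdot\|$ is the Euclidean or operator norm. A linear map is *Hurwitz* if its spectrum lies in the open left half-plane. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the sample path unless we say otherwise. *Uniformly bounded* means bounded by a deterministic constant.

## 2 MAIN RESULTS

### 2.1 Key Assumptions

The assumptions of Hu et al. (2024) are as follows, with ergodicity in (A4) taken in its weakest sense.

- **(A1)** $\beta_n=(n+1)^{-b}$ and $\gamma_n=(n+1)^{-a}$, with $1/2<a<b\le1$.
- **(A2)** Each $h(\cdot,i)$ is $C^1$ and grows at most linearly.
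- **(A3)** The ODE $\dot y=\bar h_2(x,y)$ has a globally attracting equilibrium $\lambda(x)$, at which $\nabla_y\bar h_2$ is Hurwitz. The map $\lambda$ is $C^1$ and grows at most linearly. With $\hat h_1(x)=\bar h_1(x,\lambda(x))$, the ODE $\dot x=\hat h_1(x)$ is globally attracted to the set $\Lambda$ of roots of $\hat h_1$ at which $\nabla\hat h_1+\frac12\mathbb 1_{\{b=1\}}I$ is Hurwitz.
- **(A4)** The noise takes values in a finite set $\Xi$, and $\mathbb P(\xi_{n+1}=j\mid\mathcal F_n)=P_{z_n}(\xi_n,j)$. The stochastic matrix $P_z$ is continuous in $z$ and has one recurrent class. Its stationary law $\mu_z$ defines $\bar h(z)=\sum_i\mu_z(i)h(z,i)$.
- **(A5)** The sequence $\{z_n\}$ is almost surely bounded.

Fix $x^*\in\Lambda$, and put
$$y^*=\lambda(x^*),\qquad \mu=\mu_{z^*},\qquad \Omega_*=\{z_n\to z^*\}.$$
As in Hu et al., the CLT is conditional on $\Omega_*$, which is assumed to have positive probability. The regularity condition is the following.

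- **(R)** For some $\theta\in(b/(2a),1]$:
  - (i) $\bar h(z)=Q(z-z^*)+O(\|z-z^*\|^{2\theta})$ as $z\to z^*$, for a block matrix $Q=(Q_{ij})_{i,j=1,2}$;
  - (ii) $z\mapsto P_z$ is $\theta$-Hölder near $z^*$.

By (A1), the value $\theta=1$ is always allowed, and this is the case the original proof treats. Its Appendix A.2.2 uses a quadratic Taylor remainder. Its Appendix A.2.6 uses a Lipschitz bound for the Poisson solution, which it infers from continuity. Remark A.1 shows that this bound can replace (R)(ii) in our proof.

### 2.2 Overview of the CLT Analysis

Define
$$G=Q_{12}Q_{22}^{-1},\qquad K=Q_{11}-GQ_{21},\qquad g=(g_1,g_2)=(h_1-Gh_2,\;h_2).$$
Differentiating $\bar h_2(x,\lambda(x))=0$ at $x^*$ gives $\nabla\lambda(x^*)=-Q_{22}^{-1}Q_{21}$, hence $\nabla\hat h_1(x^*)=K$. By (A3), the matrices
$$A_x=K+\tfrac12\mathbb 1_{\{b=1\}}I,\qquad A_y=Q_{22}$$
are Hurwitz.

Take $z^*=0$ and let $\varepsilon_n=\beta_n/\gamma_n$. Recursion (1) gives the exact identity
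$$x_{n+1}-\varepsilon_{n+1}Gy_{n+1}=x_n-\varepsilon_{n+1}Gy_n+\beta_{n+1}g_1(z_n,\xi_{n+1}).\tag{2}$$
The mean of $g_1$ has linear part $Kx$, in which $y$ does not appear. So $x_n-\varepsilon_nGy_n$ follows a single-timescale recursion, up to errors that are small relative to $\|z_n\|$.

We subtract the linear response to the martingale part of the noise and apply a comparison lemma to what remains. The first application shows that both remainders are $o(\sqrt{\gamma_n})$. The errors in the slow recursion are then $o(\sqrt{\beta_n})$, and the second application gives this bound for the slow remainder.

### 2.3 Central Limit Theorem

Let $\{\xi_k^\circ\}$ be the stationary chain with kernel $P_{z^*}$, and define
$$U=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{k=1}^n g(z^*,\xi_k^\circ)\Big).\tag{3}$$
Its diagonal blocks $U_x$ and $U_y$ are the matrices $\mathbf U_{\mathbf x}$ and $\mathbf U_{22}$ of Hu et al.

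**Theorem 2.1 (Central Limit Theorem).** *Assume (A1)–(A5) and (R). Under $\mathbb P(\,\cdot\mid\Omega_*)$,*
$$\begin{pmatrix}\beta_n^{-1/2}(x_n-x^*)\\ \gamma_n^{-1/2}(y_n-y^*)\end{pmatrix}\xrightarrow{\ d\ }N(0,V),\qquad V=\begin{pmatrix}V_x&0\\0&V_y\end{pmatrix},$$
*where*
$$V_x=\int_0^\infty e^{tA_x}U_xe^{tA_x^T}\,dt,\qquad V_y=\int_0^\infty e^{tA_y}U_ye^{tA_y^T}\,dt.$$

The proof is in Appendix A.1. It does not use (A5), the growth conditions or global attraction, whose role is to make the iterates converge.

## 3 APPLICATIONS AND LIMITATIONS

### 3.1 Exogenous Markov Chains

In the applications of Hu et al., the kernel does not depend on $z$. Condition (R) then holds with $\theta=1$ whenever the Jacobians of $h(\cdot,i)$ are Lipschitz near $z^*$.

Periodic chains are allowed, so the theorem applies directly to single shuffling, which cycles through $\Xi$ in a fixed order. The sums in (3) are then bounded, and $V=0$.

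### 3.2 Failure of the CLT without Condition (R)

**Proposition 3.1.** *Let $b=1$ and $1/2<a<1$. There are two instances of (1) that satisfy (A1)–(A5), have $z_n\to z^*=0$ almost surely, and behave as follows.*

*(a) The noise is i.i.d., and the expansion in (R)(i) holds with the endpoint value $\theta=b/(2a)$. Yet $\beta_n^{-1/2}x_n$ has no centered limit law.*

*(b) Each $h(\cdot,i)$ is affine and $\bar h(z)=-z$. Yet $\beta_n^{-1/2}\|x_n\|\to\infty$ almost surely.*

The proof is in Appendix A.2. Thus neither part of (R) can be dropped, and the exponent in (R)(i) is sharp when $b=1$. We do not claim that the exponent in (R)(ii) is sharp.

## 4 CONCLUSION

After the change of variables (2), the coupling between the timescales is handled by a deterministic comparison lemma. What remains is a CLT for weighted sums of bounded martingale differences. The argument needs regularity only near the limit, and the counterexamples show that some such condition must be part of the statement.

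# Supplementary Materials

## A.1 Proof of Theorem 2.1

Translate coordinates so that $z^*=0$. We decompose the noise in A.1.1 and prove the theorem in A.1.2. The two lemmas stated there are proved in A.1.3 and A.1.4. The standard facts (F1)–(F3) are stated in A.3.

### A.1.1 Decomposition of Markovian Noise

For a vector- or matrix-valued function $f(z,i)$, write
$$(Pf)(z,i)=\sum_jP_z(i,j)f(z,j),\qquad \bar f(z)=\sum_i\mu_z(i)f(z,i).$$

**Lemma A.1.** *Let each $f(\cdot,i)$ be $\theta$-Hölder near $0$. Then $\bar f$ is continuous at $0$, and on $\Omega_*$,*
$$f(z_n,\xi_{n+1})=\bar f(z_n)+M_{n+1}+e_n-e_{n+1}+O(\gamma_n^\theta),$$
*where $\{M_n\}$ is a martingale difference sequence, and $M_n,e_n$ are uniformly bounded on the whole probability space.*

*Proof.* The matrix $T_z=I-P_z+\mathbf 1\mu^T$ is invertible. Indeed, multiplying $T_zw=0$ by $\mu_z^T$ gives $\mu^Tw=0$. Then $w=P_zw$, so $w$ is constant and hence zero.

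Set $m(z,\cdot)=T_z^{-1}f(z,\cdot)$ on a small closed ball around $0$, and $m=0$ outside it. Then $m$ is bounded. By (R)(ii), $m$ and $Pm$ are $\theta$-Hölder on the ball. There, multiplying $T_zm=f$ by $\mu_z^T$ gives $\bar f=\mu^Tm$. So $\bar f$ is continuous and $f-\bar f=m-Pm$. Define
$$e_n=(Pm)(z_n,\xi_n),\qquad M_{n+1}=m(z_n,\xi_{n+1})-e_n.$$
By (A4), $\mathbb E[M_{n+1}\mid\mathcal F_n]=0$. Whenever $z_n$ lies in the ball,
$$f(z_n,\xi_{n+1})-\bar f(z_n)=M_{n+1}+e_n-e_{n+1}+\big[(Pm)(z_{n+1},\xi_{n+1})-(Pm)(z_n,\xi_{n+1})\big].\tag{4}$$
On $\Omega_*$, the iterates eventually stay in the ball and $z_{n+1}-z_n=O(\gamma_n)$. So the bracket is $O(\gamma_n^\theta)$. ∎

From now on, $m$, $M_n$ and $e_n$ refer to $f=g$. With (R)(i), the lemma gives, on $\Omega_*$,
$$g(z_n,\xi_{n+1})=\begin{pmatrix}Kx_n\\Q_{21}x_n+Q_{22}y_n\end{pmatrix}+M_{n+1}+e_n-e_{n+1}+\rho_n,\qquad \rho_n=O(\|z_n\|^{2\theta}+\gamma_n^\theta).\tag{5}$$

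### A.1.2 Analysis of the Coupled Iterates

**Lemma A.2 (Comparison).** *Let $s\ge0$ and $\omega_n=(n+1)^{-s}$. Let $A,B$ be linear maps on finite-dimensional spaces such that $A+s\mathbb 1_{\{b=1\}}I$ and $B$ are Hurwitz. Suppose that*
$$\begin{aligned}u_{n+1}&=u_n+\beta_{n+1}\big[Au_n+o(\|u_n\|+\|v_n\|+\omega_n)\big],\\ v_{n+1}&=v_n+\gamma_{n+1}\big[Bv_n+O(\|u_n\|)+o(\|v_n\|+\omega_n)\big].\end{aligned}$$
*Then $\|u_n\|+\|v_n\|=o(\omega_n)$.*

Taking one sequence to be zero gives the same conclusion for a single recursion of either type.

Define two linear recursions, both started at zero:
$$L^x_{n+1}=L^x_n+\beta_{n+1}(KL^x_n+M^x_{n+1}),\qquad L^y_{n+1}=L^y_n+\gamma_{n+1}(Q_{22}L^y_n+M^y_{n+1}).$$

**Lemma A.3 (Linear CLT).** *Let $Z_n=(\beta_n^{-1/2}L^x_n,\ \gamma_n^{-1/2}L^y_n)$. Then $Z_n=O(\log n)$ almost surely, and $Z_n\xrightarrow{d}N(0,V)$ under $\mathbb P(\,\cdot\mid\Omega_*)$.*

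*Proof of Theorem 2.1.* By Lemma A.3 and Slutsky's lemma, it suffices to show that, almost surely on $\Omega_*$,
$$x_n=L^x_n+o(\sqrt{\beta_n}),\qquad y_n=L^y_n+o(\sqrt{\gamma_n}).\tag{6}$$
Fix a path in $\Omega_*$ on which $Z_n=O(\log n)$. The rest of the argument is deterministic.

**Change of variables.** Set
$$u_n=x_n-\varepsilon_nGy_n+\beta_ne^x_n-L^x_n,\qquad v_n=y_n+\gamma_ne^y_n-L^y_n.\tag{7}$$
Substitute (5) into (2) and into the recursion for $y_n$. The terms $M_{n+1}$ and $e_{n+1}$ cancel, leaving
$$\begin{aligned}u_{n+1}-u_n&=\beta_{n+1}\big[K(x_n-L^x_n)+\rho^x_n\big]+(\varepsilon_n-\varepsilon_{n+1})Gy_n+(\beta_{n+1}-\beta_n)e^x_n,\\ v_{n+1}-v_n&=\gamma_{n+1}\big[Q_{22}(y_n-L^y_n)+Q_{21}x_n+\rho^y_n\big]+(\gamma_{n+1}-\gamma_n)e^y_n.\end{aligned}$$
Each of $\varepsilon_n,\beta_n,\gamma_n$ has relative increments $O(1/n)=O(\beta_n)$, and $\beta_n\le\gamma_n\le\gamma_n^\theta$. Using (7) on the right, we get
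$$\begin{aligned}u_{n+1}&=u_n+\beta_{n+1}\big[Ku_n+O(r_n)\big],\\ v_{n+1}&=v_n+\gamma_{n+1}\big[Q_{22}v_n+Q_{21}u_n+Q_{21}L^x_n+O(r_n)\big],\end{aligned}\tag{8}$$
where
$$r_n=\varepsilon_n\|z_n\|+\|z_n\|^{2\theta}+\gamma_n^\theta.$$

**Size of the error.** Put $\ell_n=\sqrt{\gamma_n}\log n$. Since $b>a$ and $a\theta>b/2$,
$$\varepsilon_n\ell_n+\ell_n^{2\theta}+\gamma_n^\theta=o(\sqrt{\beta_n}).\tag{9}$$
By (7), $\|z_n\|=O(\|u_n\|+\|v_n\|+\ell_n)$. There are therefore two kinds of indices.

1. Where $\|u_n\|+\|v_n\|\le\ell_n$, we have $z_n=O(\ell_n)$. By (9), $r_n=o(\sqrt{\beta_n})$.
2. Elsewhere, $z_n=O(\|u_n\|+\|v_n\|)$. Since $2\theta>1$, we have $\varepsilon_n+\|z_n\|^{2\theta-1}\to0$, and so $r_n=o(\|u_n\|+\|v_n\|+\sqrt{\beta_n})$.

**The fast iterate.** In both cases $r_n=o(\|u_n\|+\|v_n\|+\sqrt{\gamma_n})$. Also $L^x_n=O(\sqrt{\beta_n}\log n)=o(\sqrt{\gamma_n})$, and $K+\frac a2\mathbb 1_{\{b=1\}}I$ is Hurwitz because $A_x$ is. Lemma A.2 with $s=a/2$ applies to (8) and gives
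$$\|u_n\|+\|v_n\|=o(\sqrt{\gamma_n}).$$
By (7), this proves the second half of (6).

**The slow iterate.** Every large index is now of the first kind, so $z_n=O(\ell_n)$ and $r_n=o(\sqrt{\beta_n})$. Lemma A.2 with $s=b/2$, applied to the first line of (8) alone, gives $u_n=o(\sqrt{\beta_n})$. By (7) and (9),
$$x_n-L^x_n=u_n+O(\varepsilon_n\ell_n+\beta_n)=o(\sqrt{\beta_n}).$$
This is the first half of (6). ∎

### A.1.3 Proof of Lemma A.2

We have
$$\omega_n/\omega_{n+1}=1+\beta_{n+1}\big(s\mathbb 1_{\{b=1\}}+o(1)\big)=1+o(\gamma_{n+1}).$$
Dividing both sequences by $\omega_n$ therefore reduces the claim to the case $s=0$, with $A$ replaced by $A+s\mathbb 1_{\{b=1\}}I$.

By (F1), choose norms and $\kappa>0$ such that $|I+tA|$ and $|I+tB|$ are at most $1-3\kappa t$ for small $t>0$. Multiply the norm on the $v$-space by a small constant, so that the term $O(\|u_n\|)$ has norm at most $\kappa|u_n|$. This does not change $|I+tB|$.

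Fix $\delta>0$ and put $N_n=\max(|u_n|,|v_n|,\delta)$. For large $n$, both $o(\cdot)$ terms have norm at most $\kappa N_n$. Hence
$$|u_{n+1}|\le(1-2\kappa\beta_{n+1})N_n,\qquad |v_{n+1}|\le(1-\kappa\gamma_{n+1})N_n,$$
and so $N_{n+1}\le\max\{(1-\kappa\beta_{n+1})N_n,\ \delta\}$. Since $\sum_n\beta_n=\infty$, eventually $N_n=\delta$. As $\delta$ is arbitrary, $u_n,v_n\to0$. ∎

### A.1.4 Proof of Lemma A.3

**Weights.** We have $Z_n=F_nZ_{n-1}+D_nM_n$, with deterministic matrices
$$F_n=\operatorname{diag}\big(I+\beta_nA_x+o(\beta_n),\ I+\gamma_nA_y+o(\gamma_n)\big),\qquad D_n=\operatorname{diag}\big(\sqrt{\beta_n}\,I,\ \sqrt{\gamma_n}\,I\big).$$
Thus $Z_n=\sum_{k=1}^nW_{nk}M_k$, where $W_{nk}=F_n\cdots F_{k+1}D_k$. We claim that
$$\sum_k\|W_{nk}\|^2=O(1),\qquad \sum_k\|W_{nk}\|^3\to0.\tag{10}$$
Consider one diagonal block, with step size $\alpha_n=\beta_n$ or $\gamma_n$, and measure it in the norm given by (F1). For that block, $\sigma_n=\sum_k|W_{nk}|^p$ satisfies
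$$\sigma_n\le(1-\kappa\alpha_n)\sigma_{n-1}+\alpha_n^{p/2}$$
for some $\kappa>0$ and all large $n$. For $p=2$, this gives $\sigma_n\le\max(\sigma_{n-1},1/\kappa)$. For $p=3$, the solution of the corresponding equality dominates $\sigma_n$ and tends to zero by Lemma A.2. This proves (10).

By (10) and (F2), applied to each coordinate, $\mathbb P(\|Z_n\|>\log n)\le Ce^{-c\log^2n}$ for constants $c,C>0$. The Borel–Cantelli lemma gives $Z_n=O(\log n)$ almost surely.

**Covariance of the noise.** We have
$$\Phi_{n+1}:=\mathbb E[M_{n+1}M_{n+1}^T\mid\mathcal F_n]=\phi(z_n,\xi_n),\qquad \phi=P(mm^T)-(Pm)(Pm)^T.$$
For the stationary chain $\xi^\circ$, with $z_n$ frozen at $0$, identity (4) writes $\sum_{k\le n}g(0,\xi^\circ_k)$ as a martingale plus a uniformly bounded term. Each martingale increment has covariance $\sum_i\mu(i)\phi(0,i)$. So the limit (3) exists and $U=\sum_i\mu(i)\phi(0,i)$.

On $\Omega_*$, continuity gives $\Phi_{n+1}=\phi(0,\xi_n)+o(1)$. Apply Lemma A.1 to $f(z,i)=\phi(0,i)$, and call the resulting sequences $M'_n,e'_n$. Then, on $\Omega_*$,
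$$\Phi_n=U+\Psi_n+o(1),\qquad \Psi_{n+1}=M'_n+e'_{n-1}-e'_n.\tag{11}$$
Both $\sum_n\beta_n\Psi_n$ and $\sum_n\gamma_n\Psi_n$ converge almost surely. Indeed, their martingale parts are bounded in $L^2$, and their telescoping parts converge by Dirichlet's test.

**Covariance of the sum.** Let $S_n=\sum_kW_{nk}\Phi_kW_{nk}^T$. This is uniformly bounded by (10), and
$$S_n=F_nS_{n-1}F_n^T+D_n\Phi_nD_n.$$
Since $\beta_n$ and $\sqrt{\beta_n\gamma_n}$ are $o(\gamma_n)$, the off-diagonal block satisfies
$$S^{xy}_n=S^{xy}_{n-1}+\gamma_n\big[S^{xy}_{n-1}A_y^T+o(1)\big].$$
For the first diagonal block, set $E_n=S^{xx}_n-V_x+\sum_{k>n}\beta_k\Psi^{xx}_k$. The tail sum tends to zero. By (11) and $A_xV_x+V_xA_x^T+U_x=0$,
$$E_n=E_{n-1}+\beta_n\big[A_xE_{n-1}+E_{n-1}A_x^T+o(1)\big].$$
The second diagonal block is treated identically, with $y$ and $\gamma_n$ in place of $x$ and $\beta_n$. The linear maps in these three recursions are Hurwitz by (F1). Lemma A.2 with $s=0$ gives
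$$S_n\to V\quad\text{almost surely on }\Omega_*.\tag{12}$$

**The conditional Gaussian limit.** Fix a vector $t$, and put
$$X_{nk}=t^TW_{nk}M_k,\qquad \varphi_{nk}=\mathbb E[e^{\mathrm iX_{nk}}\mid\mathcal F_{k-1}].$$
The $M_k$ are uniformly bounded, and $\max_k\|W_{nk}\|\to0$ by (10). For large $n$, Taylor's formula gives
$$\varphi_{nk}=\exp\big(-\tfrac12t^TW_{nk}\Phi_kW_{nk}^Tt+O(\|W_{nk}\|^3)\big),$$
with a deterministic constant. Therefore
$$\Pi_n:=\prod_{k\le n}\varphi_{nk}=\exp\big(-\tfrac12t^TS_nt+o(1)\big)$$
uniformly over sample paths. In particular, $Y_n=e^{\mathrm it^TZ_n}/\Pi_n$ is uniformly bounded for large $n$.

Each factor $e^{\mathrm iX_{nk}}/\varphi_{nk}$ of $Y_n$ has mean one given $\mathcal F_{k-1}$. So, for fixed $j$,
$$\mathbb E[Y_n\mid\mathcal F_j]=\prod_{k\le j}\frac{e^{\mathrm iX_{nk}}}{\varphi_{nk}}\longrightarrow1\quad\text{uniformly as }n\to\infty.$$
Thus $\mathbb E[Y_n\mathbb 1_H]\to\mathbb P(H)$ for every $H\in\bigcup_j\mathcal F_j$. Such events approximate $\Omega_*$ in probability, and the $Y_n$ are uniformly bounded, so the same holds for $H=\Omega_*$. By (12) and bounded convergence,
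$$\mathbb E\big[e^{\mathrm it^TZ_n}\mathbb 1_{\Omega_*}\big]=\mathbb E\big[Y_n\Pi_n\mathbb 1_{\Omega_*}\big]\longrightarrow e^{-t^TVt/2}\,\mathbb P(\Omega_*).$$
Lévy's continuity theorem finishes the proof. ∎

**Remark A.1.** Condition (R)(ii) is needed only to bound the bracket in (4) for $f=g$. In (11), an $o(1)$ bound suffices, and continuity provides it. One may therefore assume instead that $h-\bar h=m-Pm$ has a continuous solution near $z^*$ for which $Pm$ is $\theta$-Hölder. With $\theta=1$, this is the estimate used by Hu et al.

## A.2 Proof of Proposition 3.1

In both examples $\lambda\equiv0$, $\bar h_2=-y$ and $\hat h_1(x)=-x$, so (A3) holds. Each update is a convex combination of the current iterate and a bounded quantity, so (A5) holds. Assumptions (A2) and (A4) are immediate from the constructions.

**(a)** Let $\xi_n$ be independent fair signs, and let $p=1/a\in(1,2)$. Define the $C^1$ function $\psi(y)=|y|^p$ for $|y|\le1$, and $\psi(y)=1+p(|y|-1)$ otherwise. Take
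$$h_1=-x+\psi(y),\qquad h_2=-y+\xi,\qquad z_0=0.$$
The expansion in (R)(i) holds with $2\theta=p=b/a$. Moreover $|y_n|\le1$ and
$$x_n=\frac1{n+1}\sum_{k<n}|y_k|^p.$$
The ratio $\tau_n=\mathbb Ey_n^2/\gamma_n$ satisfies $\tau_{n+1}=\tau_n+\gamma_{n+1}[1-(2+o(1))\tau_n]$. Lemma A.2, applied to $\tau_n-\frac12$, gives $\tau_n\to\frac12$. Since $y_n$ is a linear combination of independent signs, (F3) gives $\mathbb E|y_n|^q\asymp n^{-aq/2}$ for every $q>0$.

Taking $q=4$ shows that $y_n\to0$ almost surely, and hence $x_n\to0$. Taking $q=p$ gives $\mathbb Ex_n\asymp n^{-1/2}$. Taking $q=2p$ and using Minkowski's inequality shows that $\sqrt n\,x_n$ is bounded in $L^2$. By uniform integrability, every weak limit point of $\sqrt n\,x_n$ has positive mean.

**(b)** Write $x=(t,x')\in\mathbb R^2$ and $\xi=(s,w)\in\{-1,1\}^2$. Take
$$h_1=(-t,\ -x'+w),\qquad h_2=-y,\qquad z_0=(1,0,0).$$
Then $t_n=1/(n+1)$, $y_n=0$ and $x'_n=\frac1{n+1}\sum_{k=1}^nw_k$.

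Let $c^+,c^-\ge0$ be the positive and negative parts of the continuous function
$$c(t)=\tfrac12\min(|t|,1)^{1/8}\cos(\pi/t),\qquad c(0)=0.$$
From the state $(s,w)$, let $P_z$ draw the two new coordinates independently, with means $c^+(t)$ and $s\,c^-(t)$ respectively. This kernel is continuous and has positive entries. The stationary mean of $w$ is $c^+(t)c^-(t)=0$, so $\bar h(z)=-z$.

Along the actual trajectory, the sign of $c(t_n)$ alternates. For $n\ge1$,
$$\mathbb E[w_{n+1}\mid\mathcal F_{n-1}]=c^+(t_{n-1})\,c^-(t_n)=\begin{cases}\frac14\big(n(n+1)\big)^{-1/8},&n\text{ even},\\0,&n\text{ odd}.\end{cases}$$
These values are deterministic. So $w_k-\mathbb Ew_k$ is a bounded martingale difference sequence along the even indices, and also along the odd ones. By (F2) and Borel–Cantelli, $\sum_{k\le n}(w_k-\mathbb Ew_k)=O(\sqrt n\log n)$ almost surely, whereas $\sum_{k\le n}\mathbb Ew_k\sim\frac16n^{3/4}$. Hence $x'_n\sim\frac16n^{-1/4}$ almost surely. Thus $z_n\to0$, but $\sqrt n\,x'_n\to\infty$. ∎

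## A.3 Useful Theoretical Results

**(F1) Hurwitz maps.** *If $A$ is Hurwitz, there are a norm $|\cdot|$ and $c>0$ such that the induced operator norm satisfies $|I+tA|\le1-ct$ for small $t>0$. The maps $E\mapsto EA^T$ and $E\mapsto AE+EA^T$ are also Hurwitz. For any square matrix $U$ of the same size, $V=\int_0^\infty e^{tA}Ue^{tA^T}dt$ satisfies $AV+VA^T+U=0$.*

For the first claim, take $|w|^2=\int_0^\infty\|e^{tA}w\|^2dt$, which gives $|(I+tA)w|^2=|w|^2-t\|w\|^2+t^2|Aw|^2$. For the second, the two flows $Ee^{tA^T}$ and $e^{tA}Ee^{tA^T}$ tend to zero. For the third, integrate the derivative of $e^{tA}Ue^{tA^T}$.

**(F2) Azuma–Hoeffding inequality** (Azuma, 1967). *If real martingale differences satisfy $|X_k|\le c_k$ for constants $c_k$, then for every $r>0$,*
$$\mathbb P\Big(\Big|\sum_{k\le n}X_k\Big|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_{k\le n}c_k^2}\Big).$$

**(F3) Khintchine inequality** (see Haagerup, 1981; used only in A.2). *If $X$ is a finite linear combination of independent fair signs and $q>0$, then*
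$$c_q(\mathbb EX^2)^{q/2}\le\mathbb E|X|^q\le C_q(\mathbb EX^2)^{q/2},$$
*with positive constants depending only on $q$.*
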